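\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Discrepancy Exponent of the Fibonacci Acceptance-Rejection Sampler for Curved Densities of Smoothness $2<r\le 5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case convergence exponent of the one-dimensional acceptance-rejection sampler driven by Fibonacci lattice points, for target densities of H\"older class $C^r$, $2<r\le 5/2$, with non-vanishing second derivative. The star-discrepancy of the $N$ accepted points is
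$$\mathcal{O}\big(N^{-\frac{3r-2}{4r-2}+\eps}\big),$$
and there is a fixed density in the class for which the exponent cannot be improved. At $r=5/2$ the exponent is $11/16$, while the bound of Zhu and Dick has exponent $2/3$. The same holds for all lattice point sets with bounded partial quotients.

Behind this is a sharp result on the classical lattice point problem. For planar convex bodies with positively curved $C^r$ boundary, $2<r\le5/2$, the lattice point error under dilation by $R$ is $\mathcal{O}(R^{r/(2r-1)+\eps})$, and $r/(2r-1)$ is best possible. The case $r=2$ is due to van der Corput and Jarn\'ik.

{\bf Keywords}: Acceptance-rejection sampler, discrepancy, Fibonacci lattice points, lattice point problem, decoupling.
\end{abstract}

\section{Introduction}

Acceptance-rejection turns uniformly distributed points into samples from a density which is known only up to a constant. If the random input is replaced by a well distributed deterministic set, called the driver, the output can be more evenly distributed than a random sample. We study how large this gain is.

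Let $\psi:[0,1]\to\R_+$ be an unnormalized density and let $C_\psi=\int_0^1\psi(x)\rd x>0$. The star-discrepancy of $Q_N=\{y_1,\dots,y_N\}$ with respect to $\psi$ is
$$D^*_{N,\psi}(Q_N)=\sup_{t\in[0,1]}\Big|\frac1N\sum_{j=1}^N1_{[0,t)}(y_j)-\frac1{C_\psi}\int_0^t\psi(x)\rd x\Big|.$$
The sampler is the one studied by Zhu and Dick \cite{ZD14,ZD}.

\begin{algorithm}
Let $\psi\le L$ and let $\mathcal P\subset[0,1)^2$ be a finite driver.
\begin{itemize}
\item[i)] Accept $(x,y)\in\mathcal P$ if $Ly\le\psi(x)$.
\item[ii)] Return the first coordinates $Q_N(\mathcal P;\psi)$ of the $N$ accepted points.
\end{itemize}
\end{algorithm}

\subsection{Discrepancy bounds}

Let $F_k$ be the $k$-th Fibonacci number, let $\{x\}$ be the fractional part of $x$, and let
$$\mathcal F_k=\big\{(j/F_k,\{jF_{k-1}/F_k\})\mid 0\le j<F_k\big\}.$$
Building on Fourier estimates from \cite{BCGT}, Zhu and Dick \cite{ZD} proved that this driver gives discrepancy $\mathcal O(N^{-2/3})$ if $\psi$ is $C^2$ with non-vanishing curvature. They had shown in \cite{ZD14} that no driver does better for all concave densities. Their experiments with somewhat smoother densities, however, gave a rate near $N^{-0.8}$, and they observed that their quality criterion cannot yield more than $N^{-2/3}$. This leaves the question of what the rate is when $\psi$ has more than two derivatives. We answer it, in the worst case, up to smoothness $5/2$.

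For $2<r<3$ and $A\ge2$, let $\mathcal C^r(A)$ be the class of $C^2$ functions $f:[0,1]\to[0,1]$ with
$$A^{-1}\le|f''(x)|\le A,\qquad |f''(x)-f''(x')|\le A|x-x'|^{r-2}.$$
Call a lattice $\mathcal L\subset\R^2$ of determinant $1/M$, $M\ge1$, \emph{$c$-admissible} if
$$|xy|\ge c/M\qquad\text{for all non-zero }(x,y)\in\mathcal L\cap(-1,1)^2.$$
A \emph{$c$-admissible driver of density $M$} is the intersection of $[0,1)^2$ with a translate of such a lattice. If $\gcd(g,M)=1$ and the partial quotients of $g/M$ are at most $a_0$, then $\{(j/M,\{jg/M\})\mid 0\le j<M\}$ is such a driver with $c=1/(a_0+2)$, by the best approximation property of convergents (see \cite[Chapter~5 and Appendix~B]{Nie}). In particular $\mathcal F_k$ is $\frac14$-admissible.

\begin{theorem}\label{Th:upper}
Let $2<r\le5/2$, let $\psi/L\in\mathcal C^r(A)$, and let $\mathcal P$ be a $c$-admissible driver of which $N\ge1$ points are accepted. Then for every $\eps>0$,
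$$D^*_{N,\psi}(Q_N(\mathcal P;\psi))\le C\,N^{-\frac{3r-2}{4r-2}+\eps},$$
where $C$ depends only on $r$, $A$, $c$ and $\eps$.
\end{theorem}

The exponent is sharp, even for a single density.

\begin{theorem}\label{Th:lower}
Let $2<r<3$, $c>0$ and $L=1$. There is $c'=c'(r,c)>0$ with the following properties.
\begin{itemize}
\item[i)] For every $c$-admissible driver $\mathcal P$ of sufficiently large density there is $\psi\in\mathcal C^r(2)$ with
\begin{equation}\label{eq:lower}
D^*_{N,\psi}(Q_N(\mathcal P;\psi))\ge c'N^{-\frac{3r-2}{4r-2}}.
\end{equation}
\item[ii)] For every sequence of $c$-admissible drivers with densities tending to infinity, for instance $(\mathcal F_k)$, there is one $\psi\in\mathcal C^r(2)$ such that \eqref{eq:lower} holds for infinitely many of them.
\end{itemize}
\end{theorem}

Both test densities of \cite{ZD} satisfy the assumptions of Theorem~\ref{Th:upper} with $r=5/2$, so their discrepancy is $\mathcal O(N^{-11/16+\eps})$. Theorem~\ref{Th:lower} shows that the faster rate observed there does not hold throughout this smoothness class.

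\subsection{Lattice points}

Theorem~\ref{Th:upper} rests on the following estimate. Throughout we write
$$\theta=\frac r{2r-1},\qquad \sigma=r-2,\qquad \varrho(t)=\{t\}-\tfrac12 ,$$
so that $\frac{3r-2}{4r-2}=1-\frac\theta2$.

\begin{theorem}\label{Th:saw}
Let $2<r\le5/2$ and $A,R\ge2$. Let $f$ be a $C^2$ function on an interval $I$ of length at most $R$, and assume that
\begin{equation}\label{eq:class}
A^{-1}\le R|f''(x)|\le A,\qquad R|f''(x)-f''(x')|\le A\Big|\frac{x-x'}R\Big|^{\sigma}.
\end{equation}
Then $\big|\sum_{x\in I\cap\Z}\varrho(f(x))\big|\le C_{r,A,\eps}R^{\theta+\eps}$ for every $\eps>0$.
\end{theorem}

\begin{theorem}\label{Th:convex}
Let $2<r\le5/2$. If $\Omega\subset\R^2$ is a convex body whose boundary is of class $C^r$ and has positive curvature, then for every $\eps>0$,
$$\#(\Z^2\cap R\Omega)-R^2|\Omega|=\mathcal O(R^{\theta+\eps})\qquad(R\to\infty).$$
There is such a body for which the left-hand side is not $o(R^\theta)$.
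\end{theorem}

For $C^2$ curves, van der Corput \cite{vdC} obtained the exponent $2/3$, and Jarn\'ik's construction \cite{Jar} shows that it is optimal as a uniform bound. The method of Bombieri and Iwaniec \cite{BI} led to $7/11$ for the circle \cite{IM} and to Huxley's $131/208=0.6298\ldots$ for $C^3$ curves \cite{Hux03}. For the circle, Li and Yang \cite{LY} obtained $0.6289\ldots$ by decoupling for the cone, following Bourgain and Watt, and the preprint \cite{CGZZ} reaches an exponent below $5/8$. None of these later exponents is expected to be sharp. We know of no earlier smoothness class beyond $C^2$ for which the exact exponent has been determined. Theorem~\ref{Th:convex} gives $5/8$ for all positively curved $C^{5/2}$ bodies, and shows that going below $5/8$ requires more smoothness. It does not improve on \cite{CGZZ} for the circle.

The proof follows the general plan of \cite{BI,IM,Hux96}. The curve is cut into short arcs, a mean value is estimated, and coincidences between arcs under $\mathrm{SL}_2(\Z)$ are counted. Three features lead to a sharp result. First, the mean value is a sixth moment over random lattices, divided by a weight which measures the number of lattice points near the arc. It is a weighted form of the refined decoupling inequality of \cite{GIOW}, whose version for the cone is in \cite{GGGHMW}, and we derive it directly from \cite{BD}. Second, along the given curve the weight is controlled by the very quantity we are estimating, so the resulting inequality improves itself. Third, the count of coincidences needs only H\"older continuity of the curvature, and it loses only a logarithm as long as $r\le5/2$.

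\subsection{Integration error}

The Koksma--Hlawka inequality for general measures \cite{AD} bounds the integration error by the variation $V(g)$ of the integrand times the star-discrepancy. This gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{Th:upper}, every $g:[0,1]\to\R$ of bounded variation satisfies
$$\Big|\frac1N\sum_{x\in Q_N(\mathcal P;\psi)}g(x)-\frac1{C_\psi}\int_0^1g(x)\psi(x)\rd x\Big|\le C\,V(g)\,N^{-\frac{3r-2}{4r-2}+\eps}.$$
\end{corollary}

In what follows $e(t)=e^{2\pi\mathrm it}$ and $\hat\phi(\xi)=\int\phi(t)e(-\xi\cdot t)\rd t$. The notation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants may depend on $r,A,c,\eps$ and on fixed auxiliary functions.

\section{A sixth moment estimate for random lattices}\label{sec:moment}

An affine lattice $\Gamma$ is a translate of a lattice in $\R^2$. Let $d(\Gamma)$ be the least distance between two of its points, and put
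$$\mu(\Gamma)=\sum_{z\in\Gamma}(1+|z|)^{-6},\qquad \|\Gamma\|=\sup_\Phi\Big|\sum_{z\in\Gamma}\Phi(z)\Big|.$$
The supremum is over complex $C^1$ functions with $\int\Phi=0$ and $|\Phi(z)|+|\nabla\Phi(z)|\le(1+|z|)^{-6}$. Clearly $0<\|\Gamma\|\le\mu(\Gamma)$.

\begin{lemma}\label{L:norm}
\begin{itemize}
\item[i)] If $g$ is an affine map of determinant $1$ whose coefficients are bounded by $\kappa\ge1$, then $\|g\Gamma\|\lesssim\kappa^{13}\|\Gamma\|$.
\item[ii)] $\|\Gamma\|^2\lesssim\mu(\Gamma)+d(\Gamma)^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For i), note that $1+|z|\lesssim\kappa^2(1+|gz|)$. Hence $\Phi\circ g$ is $\mathcal O(\kappa^{13})$ times a permitted function.

For ii), put $d=d(\Gamma)$. If $d\ge1$, then $\mu(\Gamma)\lesssim1$, so $\|\Gamma\|^2\lesssim\mu(\Gamma)$. Let $d<1$. The points of $\Gamma$ lie with spacing $d$ on parallel lines at distance $d'\ge\frac{\sqrt3}2d$. If $d'\ge1$, then $\mu(\Gamma)\lesssim1/d$. If $d'<1$, tile the plane by $d\times d'$ rectangles centred at the points of $\Gamma$. Comparing $\sum\Phi(z)$ with $(dd')^{-1}\int\Phi=0$ gives $\|\Gamma\|\lesssim(d+d')/(dd')\lesssim1/d$.
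\end{proof}

We use two known results. The first is decoupling for the cone, due to Bourgain and Demeter \cite[Theorem~1.2]{BD}. It is stated there for disjoint sectors of the circular cone. The form below follows by a linear change of variables and a splitting into boundedly many parts.

\begin{proposition}\label{P:BD}
Let $C\ge2$, $\eps>0$ and let $K\ge2$ be an integer. For $1\le k\le K$ let $G_k$ be a Schwartz function on $\R^3$ whose Fourier transform is supported within distance $K^{-2}$ of
$$\{\xi(1,x,x^2)\mid C^{-1}\le|\xi|\le C,\ |x-k/K|\le1/K\}.$$
Then $\|\sum_kG_k\|_6^6\le C'K^\eps(\sum_k\|G_k\|_6^2)^3$, where $C'$ depends only on $C$ and $\eps$.
\end{proposition}

For $m>0$ let $\mathcal X$ be the space of affine lattices of determinant $1/m$. Its probability measure $\rd\Lambda$ is obtained by rescaling a Haar distributed element of $\mathrm{SL}_2(\R)/\mathrm{SL}_2(\Z)$ and translating it uniformly. This measure is invariant under affine maps of determinant $1$. The second result is Siegel's theorem \cite{Sie}: the sum of an integrable function over the non-zero vectors of the untranslated lattice has mean $m$ times its integral. Averaging first over translations and then applying this theorem to the autocorrelation of $\Phi$, we get
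\begin{equation}\label{eq:siegel}
\int_{\mathcal X}\Big|\sum_{z\in\Lambda}\Phi(z)\Big|^2\rd\Lambda=m\int|\Phi|^2\qquad\text{for Schwartz }\Phi\text{ with }\int\Phi=0.
\end{equation}

Fix a constant $C_0\ge2$ and a smooth $\omega\ge0$, supported in $[-1,1]$, with $\sum_{i\in\Z}\omega(X-i)=1$. Fix a Schwartz function $\phi_0$ such that $\hat\phi_0$ equals $1$ on $C_0^{-1}\le|\xi|\le C_0$ and is supported in $(2C_0)^{-1}\le|\xi|\le2C_0$.

Let $T\ge1$. The index $i$ will run over $|i|\le2C_0T^{1/2}$, and $X_i=iT^{-1/2}$. For a real polynomial $q$ of degree at most $2$ and $X_*\in\R$, define local coordinates by
$$\pi_{X_*,q}(X,Y)=\big(T^{1/2}(X-X_*),\ Y-q(X_*)-q'(X_*)(X-X_*)\big).$$
For $\Lambda\in\mathcal X$ and $\eta,\zeta\in\R$ put
\begin{align*}
S_i^{\eta,\zeta}(\Lambda,q)&=\sum_{(X,Y)\in\Lambda}\omega(T^{1/2}X-i)\,e(\eta X)\,\phi_0(Y-q(X)-\zeta),\\
\mathcal S(\Lambda,q)&=\iint\Big|\sum_iS_i^{\eta,\zeta}(\Lambda,q)\Big|\frac{\rd\eta\rd\zeta}{(1+|\eta|)^2(1+|\zeta|)^6},\\
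\nu(\Lambda,q)&=\sum_i\|\pi_{X_i,q}\Lambda\|^2.
\end{align*}

\begin{lemma}\label{L:moment}
For all $T\ge1$ and $m,\eps>0$ there is $a\in[1,2]$ such that, with $q(X)=aTX^2$,
$$\int_{\mathcal X}\frac{\mathcal S(\Lambda,q)^6}{\nu(\Lambda,q)^2}\rd\Lambda\lesssim T^\eps m.$$
The implied constant does not depend on $T$ or $m$.
\end{lemma}

\begin{proof}
Fix $\eta,\zeta$ and write $S_i=S_i^{\eta,\zeta}$. Let $K$ be a large integer. Until it is chosen, implied constants are independent of $K$.

We first regularize the weights. Put $|p|_i=|p(X_i)|+T^{-1/2}|p'(X_i)|$ and
$$\nu_i(\Lambda,q)=\sup_{\deg p\le2}\ (1+K^{-2}|p|_i)^{-26}\,\|\pi_{X_i,q+p}\Lambda\|^2 .$$
The map $\pi_{X_i,q+p}\circ\pi_{X_i,q}^{-1}$ has determinant $1$ and coefficients at most $1+|p|_i$. Lemma~\ref{L:norm} and the triangle inequality give
\begin{gather}
\|\pi_{X_i,q}\Lambda\|^2\le\nu_i(\Lambda,q)\lesssim K^{52}\|\pi_{X_i,q}\Lambda\|^2,\label{eq:nu1}\\
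\nu_i(\Lambda,q+p)\le(1+K^{-2}|p|_i)^{26}\nu_i(\Lambda,q).\label{eq:nu2}
\end{gather}
For a block $\tau$ of consecutive integers, let $S_\tau$ and $\nu_\tau$ be the sums of $S_i$ and $\nu_i$ over the permitted indices in $\tau$. Blocks without such indices are omitted. Define
$$\mathcal I_\tau=\int_\R\int_{\mathcal X}\frac{|S_\tau(\Lambda,aTX^2)|^6}{\nu_\tau(\Lambda,aTX^2)^2}\rd\Lambda\,\frac{\rd a}{(1+|a|)^{30}}.$$
The inner integral does not change if a linear polynomial $l$ is added to $aTX^2$, because $(X,Y)\mapsto(X,Y+l(X))$ preserves $\rd\Lambda$.

Let $\tau=\{i_0+1,\dots,i_0+K^n\}$ with $n\ge1$, and divide it into consecutive blocks $\tau_1,\dots,\tau_K$ of length $K^{n-1}$. We claim that
\begin{equation}\label{eq:step}
\mathcal I_\tau\lesssim K^\eps\sum_k\mathcal I_{\tau_k}.
\end{equation}
Fix $\Lambda$ and $a$. For $y=(y_0,y_1,y_2)\in\R^3$ let
$$q_y(X)=aTX^2+y_0+y_1x+y_2x^2,\qquad x=K^{-n}(T^{1/2}X-i_0).$$
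Let $\chi\ne0$ be a fixed Schwartz function on $\R^3$ with $\hat\chi$ supported in the unit ball, and put $G_k(y)=\chi(y/K^2)S_{\tau_k}(\Lambda,q_y)$. Each term of $S_{\tau_k}(\Lambda,q_y)$ is a multiple of $\phi_0(\mathrm{const}-y\cdot(1,x,x^2))$ with $|x-k/K|\le1/K$. The series and its derivatives converge absolutely with polynomial bounds in $y$. So Proposition~\ref{P:BD} applies. Together with H\"older's inequality it gives
$$\frac{\|\sum_kG_k\|_6^6}{\nu_\tau(\Lambda,q_0)^2}\lesssim K^\eps\frac{(\sum_k\|G_k\|_6^2)^3}{(\sum_k\nu_{\tau_k}(\Lambda,q_0))^2}\le K^\eps\sum_k\frac{\|G_k\|_6^6}{\nu_{\tau_k}(\Lambda,q_0)^2}.$$
Multiply by $(1+|a|)^{-30}$ and put $\kappa(y)=1+|y|/K^2$. For $i\in\tau$ we have $|q_y-q_0|_i\lesssim|y|$. By \eqref{eq:nu2} we may therefore replace $q_0$ by $q_y$ in the denominators, under the integral over $y$, at the cost of a factor $\mathcal O(\kappa(y)^{52})$. The leading coefficient of $q_y$ is $a'T$ with $a'=a+y_2K^{-2n}$, and replacing $(1+|a|)^{-30}$ by $(1+|a'|)^{-30}$ costs at most $\kappa(y)^{30}$. Integrating over $\Lambda$ and $a$, we obtain
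$$\mathcal I_\tau\int|\chi(y/K^2)|^6\kappa(y)^{-82}\rd y\lesssim K^\eps\sum_k\mathcal I_{\tau_k}\int|\chi(y/K^2)|^6\kappa(y)^{82}\rd y.$$
Both integrals are constant multiples of $K^6$. This proves \eqref{eq:step}.

Now fix $K$ so that the constant in \eqref{eq:step} is at most $K^\eps$. Take a block $\tau$ of length $K^n\lesssim T^{1/2}$ which contains all indices. Iterating \eqref{eq:step} gives $\mathcal I_\tau\lesssim T^\eps\sum_i\mathcal I_{\{i\}}$.

In the coordinates $(u,v)=\pi_{X_i,q}(X,Y)$, with $q=aTX^2$, the summand of $S_i$ is
$$\omega(u)\,e\big(\eta(X_i+T^{-1/2}u)\big)\,\phi_0(v-au^2-\zeta).$$
It has integral zero. Hence $|S_i|\lesssim(1+|\eta|)(1+|\zeta|)^6(1+|a|)^7\nu_i^{1/2}$. We use this for four of the six factors $|S_i|$, and \eqref{eq:siegel} for the other two. This gives
$$\mathcal I_{\{i\}}\lesssim(1+|\eta|)^4(1+|\zeta|)^{24}\,mT^{-1/2}.$$
By \eqref{eq:nu1}, the norm of $\nu^{-1/3}\sum_iS_i^{\eta,\zeta}$ in $L^6(\mathcal X\times[1,2])$ is therefore
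$$\lesssim(1+|\eta|)^{2/3}(1+|\zeta|)^4(T^\eps m)^{1/6}.$$
By Minkowski's inequality the norm of $\nu^{-1/3}\mathcal S$ is $\lesssim(T^\eps m)^{1/6}$. So some $a\in[1,2]$ has the required property.
\end{proof}

\section{Proof of Theorem~\ref{Th:saw}}

We may assume that $R$ is large. Continuing $f''$ by constants, we may also assume that \eqref{eq:class} holds on $\R$. Let $\Delta\le R$ be the supremum of $|\sum_{x\in I\cap\Z}\varrho(f(x))|$ over all such $f$ and all $I$ of length at most $R$.

Fix $f$ and $I$. After an integer translation and the subtraction of an integer multiple of $x$, we have $I\subset[0,R+1]$ and $0\le f'(0)<1$. In particular $f'(x)=\mathcal O(1)$ for $x=\mathcal O(R)$.

For $d>0$ we have
\begin{equation}\label{eq:near}
\#\big(\Z\cap(t-d,t+d]\big)=2d+\varrho(t-d)-\varrho(t+d).
\end{equation}
So over any interval of length $R$ there are $\lesssim dR+\Delta$ integer points with $|y-f(x)|<d$. Summing over intervals and over dyadic $d\ge1/H$ gives, for $H\ge1$,
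\begin{equation}\label{eq:Theta}
\sum_{(x,y)\in\Z^2}\Big(1+\frac{|x|}R\Big)^{-2}\big(1+H|y-f(x)|\big)^{-2}\lesssim\Theta,\qquad\text{where }\Theta=\frac RH+\Delta.
\end{equation}

\subsection{Reduction to short arcs}

Let $H_0=R^{1-\theta-\eps}$. For $s\ge0$ we have $\varrho(t+s)-s\le\varrho(t)\le\varrho(t-s)+s$. Average over $s$ with density $H_0w(H_0s)$, where $w$ is a smooth probability density supported in $[0,1]$. At the cost of $\mathcal O(R/H_0)=\mathcal O(R^{\theta+\eps})$, it then suffices to estimate the sums with $\varrho(t)$ replaced by
$$-\sum_{h\ne0}\frac{\hat w(\pm h/H_0)}{2\pi\mathrm ih}\,e(ht).$$
Split this series smoothly into parts with $H/2\le|h|\le2H$, where $H=1,2,4,\dots$.

The parts with $H>R^{1-\theta}$ contribute $\mathcal O(1)$, by the decay of $\hat w$. The second derivative test \cite[Theorem~2.2]{GK} gives $\sum_{x\in I\cap\Z}e(hf(x))=\mathcal O((R|h|)^{1/2})$. So the parts with $H<R^{2\theta-1}$ contribute $\mathcal O(R^\theta)$. There remain $\mathcal O(\log R)$ values
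\begin{equation}\label{eq:range}
R^{2\theta-1}=R^{1/(2r-1)}\le H\le R^{1-\theta}.
\end{equation}
By Poisson summation, each of them contributes a sum
$$\Sigma_H=\sum_{x\in I\cap\Z}\ \sum_{y\in\Z}\phi\big(H(y-f(x))\big).$$
Here $\phi$ lies in a fixed bounded set of Schwartz functions, and $\hat\phi$ is supported in $\frac12\le|\xi|\le2$. Reflecting $y$ if necessary, we assume $f''>0$.

Fix $H$ as in \eqref{eq:range} and set
$$J=(RH)^{1/r},\quad U=\frac RJ,\quad T=J^\sigma=\frac{HU^2}R,\quad \ell=\frac U{T^{1/2}}=\Big(\frac RH\Big)^{1/2},\quad m=\frac UH.$$
From \eqref{eq:range} and $2<r\le5/2$ we get
\begin{equation}\label{eq:par}
R^{1/2}\le J\le\min(H^2,R^\theta),\qquad R^{\sigma/2}\le T\le J^{1/2}.
\end{equation}
The bound $J\le R^\theta$ uses $2-\theta\le r\theta$, which is equivalent to $(r-1)(r-2)\ge0$.

Let $x_j=jU$ and $\beta_j=f'(x_j)$, where $j$ runs over the $\mathcal O(J)$ integers with $[x_j-U,x_j+U]\subset I$. Then
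\begin{equation}\label{eq:arcs}
\Sigma_H=\sum_jB_j+\mathcal O(U),\qquad B_j=\sum_{(x,y)\in\Z^2}\omega\Big(\frac{x-x_j}U\Big)\phi\big(H(y-f(x))\big).
\end{equation}

We use the notation of Section~\ref{sec:moment} with these $T$ and $m$, and with $C_0=10A$. Let $a$ and $q(X)=aTX^2$ be given by Lemma~\ref{L:moment}. We now omit $q$ from the notation. Put $\lambda_j=(Rf''(x_j)/2a)^{1/3}\asymp1$. By \eqref{eq:class},
\begin{equation}\label{eq:holder}
|\beta_j-\beta_{j'}|\asymp|j-j'|/J,\qquad|\lambda_j-\lambda_{j'}|\lesssim|j-j'|^\sigma/T.
\end{equation}
Let $\Lambda_j\in\mathcal X$ be the image of $\Z^2$ under
\begin{equation}\label{eq:coord}
X=\lambda_j\frac{x-x_j}U,\qquad Y=\frac H{\lambda_j}\big(y-f(x_j)-\beta_j(x-x_j)\big).
\end{equation}
In these coordinates
$$H(y-f(x))=\lambda_j\big(Y-aTX^2-E_j(X)\big),$$
where $E_j(0)=E_j'(0)=0$ and $|E_j''(X)|\lesssim TJ^{-\sigma}|X|^\sigma=|X|^\sigma$. Thus each arc is within distance $\mathcal O(1)$ of the same parabola, and the dependence on $j$ has been moved into the lattice.

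\subsection{The weight along the curve}

For $x\in\R$ let
$$\Gamma(x)=\Big\{\Big(\frac{x'-x}\ell,\ H\big(y'-f(x)-f'(x)(x'-x)\big)\Big)\ \Big|\ (x',y')\in\Z^2\Big\}.$$
Since $H\ell^2=R$, Lemma~\ref{L:norm} gives $\|\Gamma(x)\|\asymp\|\Gamma(\tilde x)\|$ for $|x-\tilde x|\le\ell$. For a sufficiently large constant $C_1=C_1(A)$ put
$$W_j=\frac1\ell\int_{|x-x_j|\le C_1U}\|\Gamma(x)\|^2\rd x.$$

\begin{lemma}\label{L:weight}
$\sum_jW_j\lesssim\Theta\log R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:norm} it suffices to bound $\ell^{-1}\int\mu(\Gamma(x))\rd x$ and $\ell^{-1}\int d(\Gamma(x))^{-2}\rd x$, both taken over $|x|\lesssim R$.

If $z\in\Gamma(x)$ corresponds to $(x',y')$, then $H|y'-f(x')|\lesssim(1+|z|)^2$. Hence
$$(1+|z|)^{-6}\lesssim(1+|x'-x|/\ell)^{-2}\big(1+H|y'-f(x')|\big)^{-2}.$$
After integration over $x$, \eqref{eq:Theta} bounds the first quantity by $\mathcal O(\Theta)$.

For the second, put $Q=H\ell$. Then $\ell^2d(\Gamma(x))^2$ is the minimum of $u^2+Q^2(v-f'(x)u)^2$ over non-zero $(u,v)\in\Z^2$. By Minkowski's theorem this minimum is $\mathcal O(Q)$. It is therefore attained with $1\le u\lesssim Q^{1/2}$ and $|v|\lesssim u$. Substituting $\beta=f'(x)$, we find
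$$\frac1\ell\int\frac{\rd x}{d(\Gamma(x))^2}\lesssim\ell R\sum_{u,v}\int_\R\frac{\rd\beta}{u^2+Q^2(v-\beta u)^2}\lesssim\frac{\ell R}Q\sum_{u,v}\frac1{u^2}\lesssim\frac RH\log R.\qedhere$$
\end{proof}

\subsection{Stability under small motions}

The maps $\rho_s(X,Y)=(X+s,\ Y+2aTsX+aTs^2)$ preserve $t=Y-aTX^2$. Let $\mathcal H$ be the set of affine maps $h=\rho_s\circ k$, where
\begin{gather*}
k(X,Y)=(b_1X+b_2Y+c_1,\ Y/b_1+c_2),\\
|s|\le1,\quad|b_1-1|\le T^{-1},\quad|b_2|\le T^{-2},\quad|c_1|\le T^{-1},\quad|c_2|\le1.
\end{gather*}

\begin{lemma}\label{L:stable}
There are numbers $\mathcal E_j\ge0$ with $\sum_j\mathcal E_j\lesssim\Theta/T$ such that, for all $j$ and all $h\in\mathcal H$,
$$|B_j|\lesssim\mathcal S(h^{-1}\Lambda_j)+\mathcal E_j\qquad\text{and}\qquad\nu(h^{-1}\Lambda_j)\lesssim W_j.$$
\end{lemma}

\begin{proof}
We have $B_j=\sum_{(X,Y)\in\Lambda_j}\Psi(X,t)$, where
$$\Psi(X,t)=\omega(X/\lambda_j)\,\phi\big(\lambda_j(t-E_j(X))\big).$$
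This function and its derivatives of order at most two decay faster than any power of $1+|X|+|t|$, uniformly in $j$.

Write $(X,Y)=h(X',Y')$ and $t'=Y'-aTX'^2$. Put
$$p(X')=b_1X'+b_2aTX'^2+c_1,\qquad\tilde p(X')=aT\big(X'^2/b_1-p(X')^2\big)+c_2.$$
The coefficients of $p(X')-X'$ are $\mathcal O(1/T)$, so those of $\tilde p$ are $\mathcal O(1)$. Substitution gives
\begin{align*}
X&=s+p(X')+b_2t',\\
t&=t'+\tilde p(X')+(b_1^{-1}-1)t'-2aTb_2\,p(X')\,t'-aTb_2^2\,t'^2.
\end{align*}
With $\kappa=1+|X'|+|t'|$, this means
\begin{equation}\label{eq:approx}
(X,t)=\big(s+p(X'),\ t'+\tilde p(X')\big)+\mathcal O(\kappa^3/T).
\end{equation}
The map $k^{-1}$ has the same form as $k$, with parameters of the same order. Hence each of $\kappa$ and $1+|X|+|t|$ is at most a constant times the fourth power of the other.

Define $\tilde\Psi(X',t')=\Psi(s+p(X'),t'+\tilde p(X'))$ for $|X'|\le C_0$, and $\tilde\Psi=0$ otherwise. The defining expression vanishes for $C_0-1\le|X'|\le T^{1/3}$, so $\tilde\Psi$ is $C^2$ and decays in the same way as $\Psi$. If $\kappa\le T^{1/3}$, we apply \eqref{eq:approx} and the mean value theorem. If $\kappa>T^{1/3}$, we use the decay of $\Psi$ and $\tilde\Psi$ separately. In both cases
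$$|\Psi(X,t)-\tilde\Psi(X',t')|\lesssim T^{-1}(1+|X|+|t|)^{-8}.$$
Let $\mathcal E_j$ be the sum of the right-hand side over $\Lambda_j$. Since $H|y-f(x)|\lesssim|t|+|X|^r$, we have
$$(1+|X|+|t|)^{-8}\lesssim(1+|x-x_j|/U)^{-2}\big(1+H|y-f(x)|\big)^{-2}.$$
So \eqref{eq:Theta} gives $\sum_j\mathcal E_j\lesssim\Theta/T$.

As a function of $t'$, $\tilde\Psi$ has Fourier support in $\lambda_j/2\le|\xi|\le2\lambda_j$, where $\hat\phi_0=1$. Therefore
$$\tilde\Psi(X',t')=\sum_i\omega(T^{1/2}X'-i)\iint b(\eta,\zeta)\,e(\eta X')\,\phi_0(t'-\zeta)\rd\eta\rd\zeta,$$
where $b(\cdot,\zeta)$ is the Fourier transform of $\tilde\Psi(\cdot,\zeta)$. Two integrations by parts give $|b(\eta,\zeta)|\lesssim(1+|\eta|)^{-2}(1+|\zeta|)^{-6}$. Summing over $(X',Y')\in h^{-1}\Lambda_j$ proves the first inequality.

For the second, let $X_*=s+X_i$. Then $\pi_{X_*}\circ h\circ\pi_{X_i}^{-1}=\pi_{X_i}\circ k\circ\pi_{X_i}^{-1}$. At the point
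$$\pi_{X_i}^{-1}(u,v)=(X_i+T^{-1/2}u,\ aTX_i^2+2aT^{1/2}X_iu+v),$$
the map $k$ causes a displacement $(\delta_1,\delta_2)$. Here $\delta_1$ and $\delta_2$ are affine in $(u,v)$, with coefficients $\mathcal O(1/T)$ and $\mathcal O(1)$ respectively. The composite map is
$$(u,v)\mapsto(u+T^{1/2}\delta_1,\ v+\delta_2-2aTX_i\delta_1).$$
It takes $\pi_{X_i}h^{-1}\Lambda_j$ to $\pi_{X_*}\Lambda_j$. Next, the map
$$(u,v)\mapsto\big(u/\lambda_j,\ \lambda_j(v-E_j(X_*)-T^{-1/2}E_j'(X_*)u)\big)$$
takes $\pi_{X_*}\Lambda_j$ to $\Gamma(x_j+UX_*/\lambda_j)$. Both maps have determinant $1$ and bounded coefficients, and so do their inverses. By Lemma~\ref{L:norm},
$$\nu(h^{-1}\Lambda_j)\lesssim\sum_i\big\|\Gamma\big(x_j+U(s+X_i)/\lambda_j\big)\big\|^2\lesssim W_j,$$
because the points in this sum have spacing $\ell/\lambda_j$ and lie within $\mathcal O(U)$ of $x_j$.
\end{proof}

\subsection{Passing from random lattices to the arcs}

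The next lemma shows that the lattices $\Lambda_j$ cannot concentrate on a small part of $\mathcal X$. The matrix count in its proof is a version of the second spacing problem of \cite{BI,Hux96}.

\begin{lemma}\label{L:spacing}
Let $Z\ge0$ be measurable on $\mathcal X$, and let $z_j=\inf_{h\in\mathcal H}Z(h^{-1}\Lambda_j)$. Then
$$\sum_jz_j^{1/4}\lesssim J\Big(\frac{T\log R}m\int_{\mathcal X}Z\rd\Lambda\Big)^{1/4}.$$
\end{lemma}

\begin{proof}
Let $G_j$ be the linear part of \eqref{eq:coord} and let $h_0$ be the linear part of $h\in\mathcal H$:
$$G_j=\begin{pmatrix}\lambda_j/U&0\\-\beta_jH/\lambda_j&H/\lambda_j\end{pmatrix},\qquad h_0=\begin{pmatrix}1&0\\2aTs&1\end{pmatrix}\begin{pmatrix}b_1&b_2\\0&1/b_1\end{pmatrix}.$$
Let $\mathcal B_j$ be the set of all matrices $h_0^{-1}G_j$. For a matrix $G$ of determinant $1/m$, let $\bar Z(G)$ be the mean of $Z$ over the translates of $G\Z^2$. Put $\bar z_j=\inf_{\mathcal B_j}\bar Z$.

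\emph{Translations.} Let $O=[-T^{-1},T^{-1}]\times[-1,1]$ and $n_j=\#(G_j\Z^2\cap10\,O)\ge1$. Fix $s,b_1,b_2$. As a function of $(c_1,c_2)\in\R^2$, $Z(h^{-1}\Lambda_j)$ has mean $\bar Z(h_0^{-1}G_j)$. It is periodic under the image of $G_j\Z^2$ by the linear part of $\rho_{-s}$, a lattice of determinant $1/m$. The linear part of $\rho_s$ maps $2\,O$ into $10\,O$, so $O$ meets each residue class at most $n_j$ times. Averaging over $O$, which has area $4/T$, gives
\begin{equation}\label{eq:fibre}
z_j\le(T/m)\,n_j\bar z_j.
\end{equation}
A non-zero $(u,v)\in\Z^2$ counted by $n_j$ satisfies $1\le|u|\lesssim U/T=J/H$ and $|v-\beta_ju|\lesssim1/H$. For given $u$ there are $\mathcal O(|u|)$ possible $v$. By \eqref{eq:holder}, each of them occurs for $\mathcal O(1+J/(H|u|))$ values of $j$. With \eqref{eq:par} this yields
\begin{equation}\label{eq:nj}
\sum_jn_j\lesssim J+(J/H)^2\lesssim J.
\end{equation}

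\emph{Linear parts.} In the coordinates $s,b_1,b_2$, Haar measure on $\mathrm{SL}_2(\R)$ is a constant times $aT\rd s\rd b_1\rd b_2$. So all $\mathcal B_j$ have the same measure $V\asymp T^{-2}$. Consider the function
$$\mathcal M(G)=\sum_j\sum_{\gamma\in\mathrm{SL}_2(\Z)}1_{\mathcal B_j}(G\gamma)$$
on the space of lattices. Unfolding gives $\int\mathcal M^2\lesssim V\mathcal N$, where $\mathcal N$ is the number of triples $(j,j',\gamma)$ with $\mathcal B_{j'}\gamma\cap\mathcal B_j\ne\emptyset$. Unfolding again and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:base}
\sum_j\bar z_j^{1/2}\lesssim\frac1V\int\bar Z^{1/2}\mathcal M\lesssim T\mathcal N^{1/2}\Big(\int_{\mathcal X}Z\Big)^{1/2}.
\end{equation}

We claim that $\mathcal N\lesssim(J/T)^2\log R$. For each triple counted, there are $h,h'\in\mathcal H$ with
$$G_{j'}\gamma G_j^{-1}=h_0'h_0^{-1}=\begin{pmatrix}1+\mathcal O(T^{-1})&\mathcal O(T^{-2})\\\mathcal O(T)&1+\mathcal O(T^{-1})\end{pmatrix}.$$
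Write $\gamma=\left(\begin{smallmatrix}\gamma_1&\gamma_2\\\gamma_3&\gamma_4\end{smallmatrix}\right)$. Since $UH=TJ$, the four entries give
\begin{align}
\gamma_1+\gamma_2\beta_j&=\lambda_j/\lambda_{j'}+\mathcal O(1/T),&|\gamma_2|&\lesssim J/T,\label{eq:c1}\\
\beta_{j'}&=\frac{\gamma_3+\gamma_4\beta_j}{\gamma_1+\gamma_2\beta_j}+\mathcal O(1/J),&|\gamma_4-\gamma_2\beta_{j'}|&\lesssim1.\label{eq:c2}
\end{align}
In particular $\gamma_1+\gamma_2\beta_j\asymp1$, and $\gamma$ and $j$ determine $j'$ up to $\mathcal O(1)$ choices. If $\gamma_2=0$, then $\gamma_1=\gamma_4=1$ and $\gamma_3=\mathcal O(1)$. This case contributes $\mathcal O(J)$.

Fix $\gamma_2\ne0$. Then $|\gamma_1|,|\gamma_4|\lesssim|\gamma_2|$ and $\gamma_1\gamma_4\equiv1\pmod{\gamma_2}$, which leaves $\mathcal O(|\gamma_2|)$ matrices. Suppose that one of them occurs with both $(j_1,j_1')$ and $(j_2,j_2')$, where $n=|j_1-j_2|\ge1$. As $\det\gamma=1$, the two fractions in \eqref{eq:c2} differ by
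$$\frac{\beta_{j_1}-\beta_{j_2}}{(\gamma_1+\gamma_2\beta_{j_1})(\gamma_1+\gamma_2\beta_{j_2})}=\mathcal O(n/J).$$
Hence $|j_1'-j_2'|\lesssim n$. Subtracting the two equations \eqref{eq:c1} and using \eqref{eq:holder}, we obtain
$$|\gamma_2|\,n/J\lesssim n^\sigma/T.$$
Since $\sigma\le\frac12$, this forces $n\lesssim(J/(T|\gamma_2|))^2$. Therefore
$$\mathcal N\lesssim J+\sum_{1\le|\gamma_2|\lesssim J/T}|\gamma_2|\Big(\frac J{T|\gamma_2|}\Big)^2\lesssim\Big(\frac JT\Big)^2\log R,$$
where we used $T^2\le J$. This proves the claim.

Finally, \eqref{eq:fibre} and the Cauchy--Schwarz inequality give
$$\sum_jz_j^{1/4}\le(T/m)^{1/4}\Big(\sum_jn_j\Big)^{1/2}\Big(\sum_j\bar z_j^{1/2}\Big)^{1/2}.$$
The lemma follows from \eqref{eq:nj}, \eqref{eq:base} and the claim.
\end{proof}

\subsection{Completion of the proof}

Apply Lemma~\ref{L:spacing} to $Z=\mathcal S^6/\nu^2$, whose integral is $\lesssim T^\eps m$ by Lemma~\ref{L:moment}. Lemma~\ref{L:stable} gives $|B_j|\lesssim W_j^{1/3}z_j^{1/6}+\mathcal E_j$. By H\"older's inequality and Lemma~\ref{L:weight},
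\begin{align*}
\sum_j|B_j|&\lesssim\Big(\sum_jW_j\Big)^{1/3}\Big(\sum_jz_j^{1/4}\Big)^{2/3}+\frac\Theta T\\
&\lesssim R^\eps J^{2/3}T^{1/6}\Theta^{1/3}+\frac\Theta T.
\end{align*}
Since $R/H\ge R^\theta$, we have $\Theta\le(R/H)(1+\Delta R^{-\theta})$. Moreover
$$J^{2/3}T^{1/6}(R/H)^{1/3}=(RH)^{\frac{r+2}{6r}}(R/H)^{1/3}.$$
The exponent of $H$ here is $(2-r)/(6r)<0$. So in the range \eqref{eq:range} this expression is largest at $H=R^{1/(2r-1)}$, where it equals
$$R^{\frac{r+2}{3(2r-1)}+\frac{2r-2}{3(2r-1)}}=R^\theta.$$
By \eqref{eq:par} we also have $U\le R^{1/2}$ and $R/(HT)=J^2/H^2\le J\le R^\theta$. Insert these bounds in \eqref{eq:arcs}, sum over $H$, and take the supremum over $f$ and $I$. The result is
$$\Delta\lesssim R^{\theta+2\eps}(1+\Delta R^{-\theta})^{1/3}+\Delta R^{-\sigma/2}\log R.$$
For large $R$ the last term is absorbed by the left-hand side. It follows that $\Delta\lesssim R^{\theta+3\eps}$, which proves Theorem~\ref{Th:saw}.\qed

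\section{Proof of Theorem~\ref{Th:upper} and the upper bound in Theorem~\ref{Th:convex}}

Let $\mathcal P=(\mathcal L+z)\cap[0,1)^2$ have density $M$, and put $R=M^{1/2}$ and $f=\psi/L$. Then $|f'|\le A+1$. We may assume that $M$ is large, since otherwise $N$ is bounded. For $t\in(0,1]$ let $\Omega_t=\{(x,y)\mid0\le x<t,\ 0\le y\le f(x)\}$. We show that
\begin{equation}\label{eq:count}
\big|\#(\mathcal P\cap\Omega_t)-M|\Omega_t|\big|\lesssim R^{\theta+\eps}.
\end{equation}

Let $\delta_0>0$ be a small constant. By Minkowski's theorem, the unimodular lattice $R\mathcal L$ has a primitive vector $e_2=(x,y)$ with $|x|\le\delta_0$ and $|y|\le1/\delta_0$. Admissibility gives $|xy|\ge c$. Hence $|x|\ge c\delta_0$, and $|y/x|\ge c/\delta_0^2\ge2(A+1)$ if $\delta_0$ is small enough. So $e_2$ makes an angle $\gtrsim1$ with both axes and with every tangent of the graph of $f$. Complete $e_2$ to a basis $e_1,e_2$ of bounded length, and use the coordinates $(u,v)\mapsto z+(ue_1+ve_2)/R$. They turn $\mathcal L+z$ into $\Z^2$.

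In these coordinates the boundary of $\Omega_t$ consists of at most four graphs $v=g(u)$ with $g'=\mathcal O(1)$, over intervals of length $\mathcal O(R)$. On the curved one,
$$g''(u)=\pm R^{-1}f''(x)\,(p_1+p_2f'(x))^{-3},$$
with bounded constants $p_1,p_2$ such that $|p_1+p_2f'|\asymp1$. So \eqref{eq:class} holds with a larger $A$. Theorem~\ref{Th:saw} gives $\sum_u\varrho(g(u)+s)=\mathcal O(R^{\theta+\eps})$, uniformly in $s$.

Let $\beta$ be the slope of a straight side. Let $1\le h\le R^{1/2}$ and let $n$ be the integer nearest to $h\beta$. One coordinate of $he_1+ne_2$ is $\mathcal O(|h\beta-n|)$ and the other is $\mathcal O(h)$. Admissibility gives $h|h\beta-n|\gtrsim1$, and hence $\sum_ue(hg(u))=\mathcal O(h)$. By the Erd\H os--Tur\'an inequality, $\sum_u\varrho(g(u)+s)=\mathcal O(R^{1/2})$, uniformly in $s$. Together with \eqref{eq:near}, these bounds also show that the boundary contains $\mathcal O(R^{\theta+\eps})$ integer points.

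For each integer $u$, the section of the region is a union of boundedly many intervals. Apart from boundary points, the number of integers in it differs from its length by a sum of terms $\pm\varrho(g(u))$. The sign is constant on each of the graphs. The length of the section is a continuous, compactly supported function of $u$ whose derivative has variation $\mathcal O(1)$. Its sum over $u\in\Z$ is therefore $M|\Omega_t|+\mathcal O(1)$. This proves \eqref{eq:count}.

Since $f\ge0$ and $|f''|\ge1/A$, we have $|\Omega_1|\gtrsim1$, and so $N\asymp M$. As in \cite{ZD}, the triangle inequality gives
$$D^*_{N,\psi}\le\frac2N\sup_t\big|\#(\mathcal P\cap\Omega_t)-M|\Omega_t|\big|\lesssim N^{\theta/2-1+\eps}.$$
This proves Theorem~\ref{Th:upper}.

For Theorem~\ref{Th:convex}, cut the plane along lines with half-integer coordinates into squares of side about $\delta_0R$, where $\delta_0=\delta_0(\Omega)$ is small. Only the $\mathcal O(1)$ squares which meet the boundary of $R\Omega$ contribute to the error. In each of them, after a symmetry of $\Z^2$, the body is given by $y\le f(x)$, where $f'=\mathcal O(1)$ and $f$ satisfies \eqref{eq:class}. Count by columns as above, and note that $\varrho$ vanishes at half-integers. The error in the square is then $-\sum\varrho(f(x))+\mathcal O(1)$, with the sum taken over at most two intervals. Theorem~\ref{Th:saw} gives the upper bound.\qed

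\section{Proof of Theorem~\ref{Th:lower} and the lower bound in Theorem~\ref{Th:convex}}

As in Jarn\'ik's example \cite{Jar}, the curve is modified near tangents in rational directions. We combine averaging over translations, as in \cite{Ken}, with Schmidt's device \cite{Sch} of selecting disjoint caps whose errors have the same sign.

\begin{lemma}\label{L:bump}
Let $2<r<3$ and $c,\eta>0$. Let $f$ be smooth on $[\frac12,1]$ with $\frac12\le-f''\le2$. Let $\Gamma$ be an affine lattice of determinant $1/M$ with $d(\Gamma)\ge cM^{-1/2}$, and put $\delta=M^{-1/(2r-1)}$. If $M$ is large in terms of $f,r,c,\eta$, then there is a smooth $g\ge0$, supported in $[0.6,0.9]$, with
\begin{equation}\label{eq:g}
|g^{(i)}|\le\eta\,\delta^{r-i}\qquad(0\le i\le3),
\end{equation}
such that $E=\{(x,y)\mid f(x)<y\le f(x)+g(x)\}$ satisfies
$$\big|\#(\Gamma\cap(E+z))-M|E|\big|\gtrsim M^{\theta/2}$$
for a set of $z$ of positive measure with $|z|\lesssim M^{-1/2}$. The implied constants depend only on $r,c,\eta$.
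\end{lemma}

\begin{proof}
Let $\Xi$ be the set of primitive vectors $\xi$ of the dual lattice with
$$\delta^{-r}\le\xi_2\le2\delta^{-r},\qquad-\xi_1/\xi_2\in f'([0.7,0.8]).$$
The dual lattice has determinant $M$ and a basis of length $\asymp M^{1/2}$. In that basis the conditions describe a convex set of area $\gtrsim\delta^{-2r}/M=\delta^{-1}$, within distance $\mathcal O_f(\delta^{-1/2})$ of the origin. By M\"obius inversion, $\#\Xi\gtrsim\delta^{-1}$ for large $M$.

Define $x_\xi$ by $f'(x_\xi)=-\xi_1/\xi_2$. Two different elements of $\Xi$ have determinant at least $M$ in absolute value. Their ratios $\xi_1/\xi_2$ therefore differ by at least $M\delta^{2r}/4=\delta/4$, and the points $x_\xi$ are $\delta/8$-separated.

Fix a smooth $w$ with $0\le w\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$g_\xi(x)=\eta_1\delta^r\,w\big(20(x-x_\xi)/\delta\big).$$
These functions have disjoint supports. If $\eta_1\le\frac14$ is small in terms of $\eta$, the sum of any subfamily satisfies \eqref{eq:g}. Let $E_\xi$ be the region between $f$ and $f+g_\xi$. Then
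$$\hat1_{E_\xi}(\xi)=\frac1{2\pi\mathrm i\xi_2}\int\big(1-e(-\xi_2g_\xi(x))\big)\,e(-\xi_1x-\xi_2f(x))\rd x.$$
The amplitude has total variation $\mathcal O(1)$, and the phase is stationary at $x_\xi$. Let $d=\delta^{r/2}\log(1/\delta)$, which is $o(\delta)$ because $r>2$. By the first derivative test, the range $|x-x_\xi|>d$ contributes $\mathcal O(1/(\xi_2d))=o(\delta^{r/2})$ to the integral. On $|x-x_\xi|\le d$ the amplitude is a constant of modulus at least $4\eta_1$. Replacing the phase there by its quadratic Taylor polynomial costs $\mathcal O_f(\xi_2d^4)=o(\delta^{r/2})$. The remaining Fresnel integral has modulus $(1+o(1))|\xi_2f''(x_\xi)|^{-1/2}$. Hence $|\hat1_{E_\xi}(\xi)|\gtrsim\delta^{3r/2}$.

The periodic function $D_\xi(z)=\#(\Gamma\cap(E_\xi+z))-M|E_\xi|$ has a Fourier coefficient of modulus $M|\hat1_{E_\xi}(\xi)|$. Take a fundamental cell of diameter $\mathcal O(M^{-1/2})$ containing the origin. The mean of $\sum_\xi|D_\xi(z)|$ over this cell is
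$$\gtrsim M\delta^{3r/2-1}=M^{\theta/2}.$$
So the sum is $\gtrsim M^{\theta/2}$ on a set of positive measure. For each $z$ in this set, the terms $D_\xi(z)$ of one sign account for at least half of the sum. Since $\Xi$ has finitely many subsets, the same subset serves for a set of $z$ of positive measure. Let $g$ be the sum of the corresponding $g_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:lower}]
An admissible lattice has minimal distance $\gtrsim M^{-1/2}$, so Lemma~\ref{L:bump} applies to it. Let $f$ be smooth on $\R$, with $\frac12\le-f''\le2$, and with $\frac13\le f\le\frac23$ on $[0,1]$. With $g$ and $z=(z_1,z_2)$ from the lemma, define
$$\psi_\iota(x)=f(x-z_1)+z_2+\iota\,g(x-z_1),\qquad\iota\in\{0,1\}.$$
By avoiding a null set of $z$, we arrange that no lattice point lies on either graph.

Let $N_\iota$ be the number of points accepted for $\psi_\iota$, and let $V_\iota=\int_0^1\psi_\iota$. The two densities agree on $[0,\frac12]$. They have the same integral $V$ there, and the same number $n$ of accepted points in $[0,\frac12)$. Counting fundamental cells gives $n=MV+\mathcal O(M^{1/2})$ and $N_\iota\asymp M$.

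Let $D$ be the larger of the two star-discrepancies. Then $|n/N_\iota-V/V_\iota|\le D$, that is, $N_\iota=nV_\iota/V+\mathcal O(MD)$. Since $V_1-V_0=|E|\lesssim\delta^r\le M^{-1/2}$, subtraction gives
$$\#(\Gamma\cap(E+z))=N_1-N_0=M|E|+\mathcal O(1+MD).$$
By the lemma, $D\gtrsim M^{\theta/2-1}$. So one of $\psi_0,\psi_1$ satisfies \eqref{eq:lower}, with a constant independent of $f$. Taking $f=f_0$, where $f_0(x)=\frac12+\frac12x(1-x)$, and $\eta$ small proves i).

For ii), iterate. Given $f_n$, choose a driver of very large density $M_n$ from the sequence, and let $f_{n+1}$ be the function just constructed from $f_n$. Write $\delta_n$ and $g_n$ for the corresponding $\delta$ and $g$. A sufficiently small uniform change of $f_{n+1}$ leaves the accepted points unchanged and reduces the discrepancy by at most half. Let $M_n$ grow so fast that all later changes together are this small, that the values on $[0,1]$ stay in $[\frac13,\frac23]$, and that $\delta_{n+1}\le\delta_n/2$.

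The limit $\psi$ is a translate of $f_0$ plus a sum of translates of some of the $g_n$. By \eqref{eq:g} and $0<\sigma<1$,
\begin{gather*}
|\psi''+1|\le\eta\sum_n\delta_n^\sigma\lesssim\eta,\\
|\psi''(x)-\psi''(x')|\le\eta\sum_n\min\big(2\delta_n^\sigma,\ \delta_n^{\sigma-1}|x-x'|\big)\lesssim\eta|x-x'|^\sigma.
\end{gather*}
The same bounds hold for every $f_n$. If $\eta$ is small in terms of $r$, the iteration is therefore well defined and $\psi\in\mathcal C^r(2)$. After halving $c'$, \eqref{eq:lower} holds for all the chosen drivers.
\end{proof}

To finish the proof of Theorem~\ref{Th:convex}, start from a smooth, positively curved convex body $\Omega^{(0)}$ whose upper boundary contains the graph of $f_0$ over $[-1,2]$. Run the same iteration with $\Gamma=R_n^{-1}\Z^2$ and $M_n=R_n^2$. By Lemma~\ref{L:bump}, one of the bodies $\Omega^{(n)}+z$ and $(\Omega^{(n)}\cup E)+z$ has lattice point error $\gtrsim R_n^\theta$ under dilation by $R_n$. We choose $z$ so that neither boundary meets $\Gamma$, and take this body as $\Omega^{(n+1)}$. If $R_n$ grows fast enough, the limit body has positively curved $C^r$ boundary and error $\gtrsim R_n^\theta$ for every $n$.\qed

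\begin{remark}
The bound of Theorem~\ref{Th:upper} also holds for all initial segments of one infinite driver sequence. Let $\mathcal L_n$ be the image of $2^{-n/2}\Z[\sqrt2]$ under the two real embeddings. These lattices are $\frac13$-admissible, and $\mathcal L_n$ has index $2$ in $\mathcal L_{n+1}$. Choose $z_n\in\mathcal L_{n+1}\setminus\mathcal L_n$. For $j=0,1,2,\dots$, with binary digits $j_n$, list the $\mathcal O(1)$ points of $\mathcal L_0+\sum_nj_nz_n$ in $[0,1)^2$. Up to $\mathcal O(1)$ points, each initial segment is a disjoint union of drivers belonging to different $\mathcal L_n$. Summing \eqref{eq:count} over these drivers gives the bound.
\end{remark}

\begin{remark}
For $5/2<r<3$ our results place the worst-case exponent of the Fibonacci sampler between $11/16$ and $(3r-2)/(4r-2)$, and do not determine it. The restriction $r\le5/2$ is essential to Lemma~\ref{L:spacing}. For larger $r$ the $J$ sets $\mathcal B_j$, each of measure about $T^{-2}$, are too few to fill the space of lattices. The theorems concern admissible lattices only, and do not cover the cubic Kronecker driver of \cite{ZD}.
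\end{remark}

\end{document}
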